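\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Sd}{\mathbb{S}^d}
\newcommand{\M}{\mathcal{M}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\dv}{\nabla\cdot}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\supp}{\operatorname{supp}}

\title{Divergence-free Linearized Neural Networks near Thin Solids:\\ An Error Formula and Sharp Approximation Rates}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
He, Liu and Tian proved that, on a domain starlike with respect to a ball, exactly divergence-free ReLU$^k$ networks with $n$ fixed neurons approximate divergence-free $H^r$ fields in $L^2$ at the unconstrained rate $n^{-r/d}$, for $r\le (d+2k-1)/2$. We determine what the constraint costs on other domains, for $r\ge1$ in this range and antipodally quasi-uniform parameters. If a compact obstacle is removed from a convex container and the remaining set satisfies the measure density condition, the error for each target is equivalent, up to $O(n^{-r/d})$, to the energy norm of the solution of a scalar conduction problem. On $C^{0,\alpha}$ domains with measure density and connected exterior we obtain the rate $n^{-(r-1+\alpha)/d}$ and show that it is sharp in this class for $\alpha<1$. For $d\ge3$, a single inward cusp already lowers the exponent and destroys the integral representation, and we find the exact order. Also for $d\ge 3$, we construct Sobolev extension domains homeomorphic to a ball on which globally divergence-free shallow networks converge arbitrarily slowly to a smooth field, whatever their activation and weights.
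\end{abstract}

\section{Introduction}

Velocities of incompressible fluids and magnetic inductions satisfy
\[
\dv u=0,
\]
and trial spaces that obey this equation exactly are attractive in computation. A finite element space imposes it on the computational domain $\Omega$ only. A neural network built from an antisymmetric potential imposes it on all of $\R^d$, including the solid bodies that bound $\Omega$. Any flux that enters such a body must be carried through it by the network, although the error is never measured there. We compute the resulting error. Three lines of earlier work bear on the question.

\emph{Divergence-free networks} based on antisymmetric potentials appear in \cite{RLC}. He, Liu and Tian \cite{HLT} analyzed their linearized ReLU$^k$ version $V_n^k$, in which the $n$ inner parameters are fixed and quasi-uniform. From the scalar theory of \cite{LMX} and the potentials of \cite{CM}, they derived an integral representation of divergence-free $H^{r_k}$ fields, where $r_k=(d+2k-1)/2$, and the $L^2$ rate $n^{-r/d}$ for $r\le r_k$. They assume that $\Omega$ is starlike with respect to a ball, and remark that other Lipschitz domains can be treated by adjoining harmonic fields. In that setting the constraint does not affect the rate. A de Rham complex of such spaces is constructed in \cite{HWX}.

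\emph{Lower bounds for linearized networks} were proved by Mao and Xu \cite{MX} on the sphere and by Y.~Liu, Mao and Xu \cite{YLMX} on bounded domains. They show that scalar networks with antipodally quasi-uniform parameters saturate at the critical Sobolev rate. These bounds do not separate constrained from unconstrained approximation.

In the \emph{analysis of the divergence operator}, solenoidal extensions from Lipschitz domains are constructed in \cite{KMPT,GS}, and \cite{GS} gives examples that limit the admissible domains. The divergence has a bounded right inverse on John domains, which can fail at cusps \cite{ADM}. Weighted Poincar\'e inequalities are the substitute on H\"older domains \cite{BS,ADL}. The failure of an extension theorem does not by itself give a rate of approximation.

Our main tool is a formula for the best error $E_n(u)=\inf_{v\in V_n^k}\|u-v\|_{L^2(\Omega)}$. Let $\Omega=Q\setminus K$, with $Q$ bounded, open and convex and $K\subset Q$ compact, and assume that $\Omega$ satisfies the measure density condition. Let $u\in H^r(\R^d)$ with $1\le r\le r_k$, put $h=n^{-1/d}$, and solve
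\[
-\dv(\kappa_h\nabla p)=\dv u\ \text{ in }Q,\qquad p|_{\partial Q}=0,\qquad
\kappa_h=\Bigl(1+\frac{\dist(\cdot,\Omega)}h\Bigr)^{2r_k}.
\]
For antipodally quasi-uniform parameters, Theorem~\ref{thm:formula} states that
\[
E_n(u)+h^r\|u\|_{H^r}\simeq\Bigl(\int_Q\kappa_h|\nabla p|^2\Bigr)^{1/2}+h^r\|u\|_{H^r}.
\]
The solid thus acts as a conductor, whose conductivity grows with depth at a rate set by the activation. Both inequalities also have versions for solids attached to the wall. With the same parameters and range of $r$, they give the following orders.
\begin{itemize}
\item For a fixed smooth field with two poles joined by a wire of small radius $\rho$, the error is of order $\min\{1,h^{r_k}\rho^{-r_k-(d-1)/2}\}$ (Theorem~\ref{thm:wire}). For $d=3$ and $k=2$, convergence begins only at $n\simeq\rho^{-4}$.
\item On $C^{0,\alpha}$ domains with measure density and connected exterior, the worst-case error is $O(n^{-(r-1+\alpha)/d})$. For each $\alpha<1$ some domain attains this order (Theorem~\ref{thm:holder}).
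\item On a cube with one inward power cusp, in dimension $d\ge3$, the exponent $r/d$ is multiplied by $r_k/(r_k+1-\alpha)$, with a logarithm when $d=3$ (Theorem~\ref{thm:cusp}). For a quadratic cusp with $d=3$, $k=2$ and $r=3$, the rate $n^{-1}$ becomes exactly $n^{-6/7}(\log n)^{1/14}$.
\end{itemize}
Finally, Theorem~\ref{thm:slow} shows that for $d\ge3$ no rate holds on all Sobolev extension domains homeomorphic to a ball, even with trained inner parameters and arbitrary activations. In every one of these examples, unconstrained linearized networks retain the rate $n^{-r/d}$.

Section~\ref{sec:prelim} fixes notation and collects the inequalities that we need. Section~\ref{sec:formula} proves the error formula, Section~\ref{sec:rates} derives the rates, and Section~\ref{sec:conclusion} discusses their scope.

\section{Preliminary}\label{sec:prelim}

\subsection{Linearized networks}

Throughout, $d\ge2$ and $k\ge1$ are integers, $Q\subset\R^d$ is bounded, open and convex, and
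\[
r_k=\frac{d+2k-1}{2},\qquad 1\le r\le r_k,\qquad h=n^{-1/d}.
\]
Norms written without a domain are taken over $\R^d$. Implicit constants never depend on $n$.

Let $\sigma_j(t)=t_+^j$, with $\sigma_0$ the Heaviside function, and let $\tilde x=(x,1)$. For parameters $\theta_i=(w_i,b_i)\in\Sd$, $1\le i\le n$, write $\ell_i(x)=\theta_i\cdot\tilde x$ and $H_i=\{\ell_i=0\}$. The parameters are \emph{quasi-uniform} if their mesh norm is $\lesssim h$ and their separation is $\gtrsim h$. Following \cite{MX}, they are \emph{antipodally quasi-uniform} if in addition
\[
\gamma_{il}:=\min_\pm|\theta_i\pm\theta_l|\gtrsim h\qquad(i\ne l).
\]
The scalar and divergence-free finite neuron spaces are
\[
L_n^j=\operatorname{span}\{\sigma_j(\ell_i)\}_{i=1}^n,\qquad
V_n^k=\operatorname{span}\{\partial_\nu f\,e_\mu-\partial_\mu f\,e_\nu:\ f\in L_n^k,\ \mu<\nu\}.
\]
Each $v\in V_n^k$ has components in $L_n^{k-1}$ and is divergence-free on $\R^d$.

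\begin{theorem}[Theorems 3.1 and 4.2 of \cite{HLT}, convex case]\label{thm:HLT}
The divergence-free fields in $H^{r_k}(Q;\R^d)$ are exactly the fields
\begin{equation}\label{eq:rep}
v(x)=\sum_{\mu<\nu}\int_{\Sd}\bigl(e_\mu\partial_\nu-e_\nu\partial_\mu\bigr)\sigma_k(\theta\cdot\tilde x)\,\psi_{\mu\nu}(\theta)\,d\theta,\qquad \psi_{\mu\nu}\in L^2(\Sd).
\end{equation}
For quasi-uniform parameters they satisfy $\inf_{v_n\in V_n^k}\|v-v_n\|_{L^2(Q)}\lesssim h^{r_k}\|v\|_{H^{r_k}(Q)}$.
\end{theorem}

Our benchmark is the unconstrained space $(L_n^{k-1})^d$. For quasi-uniform parameters it approximates any $u\in H^r(\R^d;\R^d)$ with error $O(h^r\|u\|_{H^r})$ in $L^2(Q)$, and hence on every subset of $Q$ \cite[Theorem 2.2]{LMX}.

\begin{lemma}[Splitting a network]\label{lem:split}
Let the parameters be quasi-uniform and $f=\sum_ic_i\sigma_{k-1}(\ell_i)$. Then $f=f_1+f_2$ on $Q$, with
\[
h^{r_k}\|f_1\|_{H^{r_k}}+\|f_2\|_{L^2}\lesssim h^{k-1/2}\|c\|_{\ell^2}.
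\]
\end{lemma}

\begin{proof}
Let $T$ be the integral operator on $\Sd$ with kernel $\sigma_{k-1}(\theta\cdot\eta)$. Its eigenvalue on spherical harmonics of degree $m$ is $O((1+m)^{-r_k})$; see \cite[Appendix D.2]{Bach} or \cite[(2.7)]{MX}. Since $r_k>d/2$, the Sobolev embedding on disjoint caps of radius $\simeq h$ gives
\[
\Bigl|\sum_ic_iF(\theta_i)\Bigr|\lesssim h^{-d/2}\|c\|_{\ell^2}\bigl(\|F\|_{L^2(\Sd)}+h^{r_k}\|F\|_{H^{r_k}(\Sd)}\bigr).
\]
Split the measure with mass $c_i$ at $\theta_i$ into its parts $\mu_1$ of degree at most $1/h$ and $\mu_2$ of higher degree. By duality,
\[
\|\mu_1\|_{L^2(\Sd)}+h^{-r_k}\|\mu_2\|_{H^{-r_k}(\Sd)}\lesssim h^{-d/2}\|c\|_{\ell^2}.
\]
Take $f_j(x)=|\tilde x|^{k-1}(T\mu_j)(\tilde x/|\tilde x|)$, multiplied by a smooth cutoff equal to one on $Q$, and use $r_k-d/2=k-1/2$.
\end{proof}

\subsection{Thick domains and Hardy inequalities}

Let $\Omega\subset Q$ be open and nonempty. We call $K=Q\setminus\Omega$ the \emph{solid}, and set
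\[
\delta(x)=\dist(x,\Omega),\qquad\delta_h=\delta+h,\qquad\omega_h=(h/\delta_h)^{r_k}.
\]
Then $\omega_h\le1$, with equality on $\Omega$, and
\begin{equation}\label{eq:weight}
\delta^b\le h^b\omega_h^{-1}\qquad(0\le b\le r_k).
\end{equation}
We call $\Omega$ \emph{thick} if it satisfies the measure density condition: $|\Omega\cap B(x,t)|\ge c_0t^d$ for some $c_0>0$, all $x\in\Omega$ and all $0<t\le1$. Every Sobolev extension domain is thick \cite{HKT}. The next lemma is a pointwise Hardy inequality in the spirit of \cite{Haj}. We write $\M$ for the Hardy--Littlewood maximal operator.

\begin{lemma}[Pointwise Hardy inequality]\label{lem:hardy}
Let $\Omega$ be thick, $a>0$ and $f\in H^a(\R^d)$. There is $G$ with $\|G\|_{L^2}\lesssim\|f\|_{H^a}$ such that
\[
|f(x)-P(x)|\lesssim t^{-d}\int_{\Omega\cap B(x,t)}|f-P|+t^aG(x)
\]
for almost every $x\in Q$, all $t$ with $2\delta(x)<t\le2\operatorname{diam}Q+2$, and all polynomials $P$ of degree at most $a$.
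\end{lemma}

\begin{proof}
Take a Littlewood--Paley decomposition $f=\sum_{j\ge0}f_j$. Put $G=(\sum_j4^{ja}(\M f_j)^2)^{1/2}$ and $m=\lfloor a\rfloor+1$. Let $P_0$ be the Taylor polynomial at $x$, of degree $m-1$, of $\sum_{2^jt\le1}f_j$. For $2^jt\le1$ we have $|\nabla^mf_j|\lesssim2^{jm}\M f_j(x)$ on $B(x,t)$. Hence both $|f-P_0|(x)$ and the mean of $|f-P_0|$ over $B(x,t)$ are at most a constant times
\[
\sum_j\min\{1,(2^jt)^m\}\M f_j(x)\lesssim t^aG(x).
\]
Since $\Omega$ fills a fixed fraction of $B(x,t)$, the Remez inequality gives $|(P_0-P)(x)|\lesssim t^{-d}\int_{\Omega\cap B(x,t)}|P_0-P|$. The triangle inequality finishes the proof.
\end{proof}

Suppose that $\Omega$ is thick and that $u\in H^r(\R^d;\R^d)$ is divergence-free in $\Omega$. The lemma with $f=\dv u$, $P=0$ and $t\downarrow2\delta(x)$ gives
\begin{equation}\label{eq:source}
\Bigl|\int_Qp\,\dv u\Bigr|\lesssim\|u\|_{H^r}\,\|\delta^{r-1}p\|_{L^2(K)}.
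\end{equation}
For $r=1$ this is just the Cauchy--Schwarz inequality.

We also use a one-dimensional inequality. If $W\ge0$ is bounded and nondecreasing, $f\in C^1[0,T]$ and $f(T)=0$, then
\begin{equation}\label{eq:1d}
\int_0^TWf^2\,ds\le4\int_0^Ts^2W|f'|^2\,ds.
\end{equation}
To see this, integrate by parts and use $\int_0^sW\le sW(s)$.

\section{An Error Formula for Divergence-Free Finite Neuron Spaces}\label{sec:formula}

\begin{definition}[Best error and transport cost]
For $u\in H^1(\R^d;\R^d)$, let $E_n(u)=\inf_{v\in V_n^k}\|u-v\|_{L^2(\Omega)}$ and
\begin{equation}\label{eq:R}
R_h(u)=\min_{\dv z=\dv u\text{ in }Q}\|\omega_hz\|_{L^2(Q)}
=\sup_{0\ne p\in C_c^\infty(Q)}\frac{|\int_Qp\,\dv u|}{\|\omega_h^{-1}\nabla p\|_{L^2(Q)}}.
\end{equation}
\end{definition}

By the Riesz representation theorem, both expressions equal the energy norm displayed in the introduction, where $\kappa_h=\omega_h^{-2}$.

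\subsection{Divergence-preserving smoothing}

For the upper bound we smooth at the variable scale $\delta_h$. The construction averages pullbacks, as in \cite{CW,EG}.

\begin{lemma}[Smoothing]\label{lem:smooth}
There is a linear operator $S$ on $L^2(Q;\R^d)$ that maps divergence-free fields to divergence-free fields and satisfies
\begin{align*}
\|Sz\|_{L^2(\Omega)}+h^{r_k}\|Sz\|_{H^{r_k}(Q)}&\lesssim\|\omega_hz\|_{L^2(Q)},\\
\|u-Su\|_{L^2(\Omega)}+h^{r_k}\|Su\|_{H^{r_k}(Q)}&\lesssim h^r\|u\|_{H^r},
\end{align*}
with constants independent of $\Omega$.
\end{lemma}

\begin{proof}
Let $\tilde\delta(x)$ be the regularized distance \cite[Chapter VI]{Stein} from $(x,h)$ to $\overline\Omega\times\{0\}$ in $\R^{d+1}$. Then $\tilde\delta\simeq\delta_h$ and $|\nabla^j\tilde\delta|\lesssim\delta_h^{1-j}$. For $y\in Q$ put
\[
F_{\tau,y}(x)=x+\tau\tilde\delta(x)(y-x).
\]
There is $\tau_0>0$, depending only on $Q$, such that for $0\le\tau\le\tau_0$ this is a diffeomorphism of $Q$ onto a subset of $Q$ that moves $x$ by at most $\delta_h(x)/2$. The Piola pullback $F^*v=\operatorname{adj}(DF)\,v\circ F$ preserves divergence-free fields.

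Fix an integer $m\ge r_k$. If $v$ is a polynomial field of degree less than $m$, then $F_{\tau,y}^*v(x)$ is a polynomial in $\tau$ of degree less than $m+d$, with value $v(x)$ at $\tau=0$. Choose $m+d$ distinct nodes $\tau_j\in(0,\tau_0]$, with Lagrange weights $\lambda_j$ for evaluation at $0$, and choose $\varphi\in C_c^\infty(Q)$ of integral one. Then
\[
Sv=\sum_j\lambda_j\int_Q\varphi(y)F_{\tau_j,y}^*v\,dy
\]
preserves divergence-free fields and reproduces polynomials of degree less than $m$.

Change the variable of integration from $y$ to $\xi=F_{\tau_j,y}(x)$. The resulting kernel is supported where $\xi\in Q\cap B_x$, with $B_x=\overline{B}(x,\delta_h(x)/2)$. Its $x$-derivatives of order $i$ are $O(\delta_h(x)^{-d-i})$. On $B_x$ we have $\delta_h\simeq\delta_h(x)$. Extending $z$ by zero, we get
\[
|\nabla^iSz|\lesssim\M(\delta_h^{-i}z)\ \text{ on }Q,\qquad |Sz|\lesssim\M(\omega_hz)\ \text{ on }\Omega.
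\]
Thus $\|Sz\|_{H^i(Q)}\lesssim\|\delta_h^{-i}z\|_{L^2(Q)}$ for $i=0$ and $i=m$. Interpolation gives the same bound for $i=r_k$, which proves the first estimate.

Subtracting averaged Taylor polynomials of $u$ on $B_x$ gives
\[
|u-Su|\lesssim\delta_h^m\M(\nabla^mu),\qquad|\nabla^iSu|\lesssim\M(\nabla^iu)\quad(0\le i\le m).
\]
We also have $\|Su\|_{H^m(Q)}\lesssim h^{-m}\|u\|_{L^2}$, and $\delta_h=h$ on $\Omega$. Interpolating these bounds proves the second estimate.
\end{proof}

\subsection{Control of the outer coefficients}

For the lower bound we show that the error on $\Omega$ controls every neuron whose hyperplane passes through a compact part of $Q$. Coefficient bounds by diagonal dominance are due to \cite{MX,YLMX}. The stability estimate of \cite{YLMX} assumes that all hyperplanes meet a fixed interior set. Here the network may also contain neurons that barely meet the domain, so we prove a localized version.

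\begin{lemma}[Coefficient bound]\label{lem:coef}
Let $\Omega_0$ be a connected open set with convex hull $Q$, let $U\Subset Q$, and let the parameters be antipodally quasi-uniform. Put $I=\{i:H_i\cap\overline U\ne\emptyset\}$. For $f=\sum_{i=1}^nc_i\sigma_{k-1}(\ell_i)$ and $u\in H^r(\R^d)$,
\[
h^{k-1/2}\|c\|_{\ell^2(I)}\lesssim\|u-f\|_{L^2(\Omega_0)}+h^r\|u\|_{H^r}.
\]
\end{lemma}

\begin{proof}
Denote the right side by $A$. Every hyperplane that meets $Q$ meets $\Omega_0$, since otherwise $\Omega_0$ and its convex hull would lie on one side of it. The set $\mathcal K\subset\Sd$ of parameters whose hyperplanes meet $\overline U$ is compact and symmetric. Hence there are $0\le\chi\in C_c^\infty(\Omega_0)$ and $\varepsilon_0>0$, independent of $n$, such that $\int_{H_i}\chi\ge\varepsilon_0$ for all $i$ in
\[
I'=\{i:\dist(\theta_i,\mathcal K)\le\varepsilon_0\}.
\]
Let $I''=\{i:H_i\cap\supp\chi\ne\emptyset\}$, so that $I\subset I'\subset I''$. If $H_i$ and $H_l$ meet $Q$, then $|w_i|,|w_l|\gtrsim1$, and comparison of their normalized equations gives
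\begin{equation}\label{eq:angle}
\gamma_{il}\lesssim|\ell_i(x)|+|\ell_l(x)|+\sin\angle(w_i,w_l)\qquad(x\in Q).
\end{equation}

\emph{Step 1: a crude bound.} For $l\in I''$, the hyperplane $H_l$ contains a $(d-1)$-dimensional disc of fixed radius with a fixed neighborhood in $\Omega_0$. By \eqref{eq:angle}, the points of this disc within distance $\eta\ll h$ of a given other hyperplane have measure $O(\eta/h)$. Take $\eta$ to be a small multiple of $h^{d+1}$. Then some ball of radius $\eta$ in $\Omega_0$, centered on $H_l$, meets no other hyperplane. On this ball $f-c_l\sigma_{k-1}(\ell_l)$ is a polynomial of degree at most $k-1$. By scaling, $|c_l|\eta^{k-1+d/2}\lesssim\|f\|_{L^2(\Omega_0)}$. Therefore
\begin{equation}\label{eq:crude}
\|c\|_{\ell^2(I'')}\lesssim h^{-C_1}\|f\|_{L^2(\Omega_0)},\qquad C_1=C_1(d,k).
\end{equation}

\emph{Step 2: almost dual functionals.} Put $M=C_1+r_k$ and fix an integer $N>M+d$. Choose $\beta\in C_c^\infty(-1,1)$ with $\beta^{(2N)}(0)=1$. Let $t=\varepsilon h$, with $\varepsilon$ small, and define
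\[
\Lambda_ig=\bigl\langle(w_i\cdot\nabla)^kg,\ \chi\,\beta^{(2N)}(\ell_i/t)\bigr\rangle\qquad(i\in I').
\]
This functional annihilates $\sigma_{k-1}(\ell_l)$ for $l\notin I''$. For $l\in I''$,
\[
\Lambda_i\sigma_{k-1}(\ell_l)=(k-1)!\,\frac{(w_i\cdot w_l)^k}{|w_l|}\int_{H_l}\chi\,\beta^{(2N)}(\ell_i/t).
\]
For $l=i$ this is $\gtrsim1$. If $l\ne i$ and the integrand is not zero, then \eqref{eq:angle} shows that the gradient of $\ell_i$ along $H_l$ has length $\gtrsim\gamma_{il}$. Integrating by parts $N$ times in $H_l$, we obtain
\[
|c_i|\lesssim|\Lambda_if|+\sum_{l\in I''\setminus\{i\}}(\varepsilon h/\gamma_{il})^N|c_l|\qquad(i\in I'),
\]
with a constant independent of $\varepsilon$.

Multiply by $\pi_i=(1+\dist(\theta_i,\mathcal K)/h)^{-M}$, and note that $\pi_i\le(1+\gamma_{il}/h)^M\pi_l$. By separation, the matrix with off-diagonal entries $(1+\gamma_{il}/h)^M(\varepsilon h/\gamma_{il})^N$ has row and column sums $O(\varepsilon^N)$. Fix $\varepsilon$ so small that, by Schur's test, the terms with $l\in I'$ can be absorbed on the left. We have $\pi_i=1$ on $I$ and $\pi_l\lesssim h^M$ outside $I'$. So \eqref{eq:crude} yields
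\begin{equation}\label{eq:absorb}
\|c\|_{\ell^2(I)}\lesssim\|(\Lambda_if)\|_{\ell^2(I')}+h^{r_k}\|f\|_{L^2(\Omega_0)}.
\end{equation}
The last term is $\lesssim A$.

\emph{Step 3: a Bessel inequality.} Let $0\le\tilde\chi\in C_c^\infty(Q)$ equal one on $\supp\chi$. For fixed $\nu\ge N$ and $i,l\in I'$,
\[
\Bigl|\int\tilde\chi\,\beta^{(\nu)}(\ell_i/t)\beta^{(\nu)}(\ell_l/t)\Bigr|\lesssim h(1+\gamma_{il}/h)^{-N}.
\]
For $i\neq l$ this follows from \eqref{eq:angle} and $N$ integrations by parts along the component of $w_i$ orthogonal to $w_l$. Schur's test now gives
\[
\sum_{i\in I'}\Bigl|\int e\,\beta^{(\nu)}(\ell_i/t)\Bigr|^2\lesssim h\|e\|_{L^2}^2\qquad\text{if }\supp e\subset\supp\chi.
\]
Let $m=0$ or $m=N$. Integration by parts along $w_i$ writes $\Lambda_ig$ as a finite sum of such integrals, with coefficients $O(h^{m-k})$. In each of them, $e$ is a partial derivative of $\chi$ times a partial derivative of $g$ of order at most $m$. Hence
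\[
\|(\Lambda_ig)\|_{\ell^2(I')}\lesssim h^{m-k+1/2}\|g\|_{H^m}.
\]
For $m=0$ only the values on $\Omega_0$ enter, and interpolation gives the bound for $m=r$. Apply it to $g=f-u$ with $m=0$, and to $g=u$ with $m=r$. Then \eqref{eq:absorb} gives $\|c\|_{\ell^2(I)}\lesssim h^{1/2-k}A$.
\end{proof}

\subsection{The error formula}

\begin{theorem}[Error formula]\label{thm:formula}
Let $u\in H^r(\R^d;\R^d)$, $1\le r\le r_k$, and let $\Omega\subset Q$ be open and nonempty.
\begin{enumerate}
\item[(i)] For quasi-uniform parameters, $E_n(u)\lesssim R_h(u)+h^r\|u\|_{H^r}$, with a constant independent of $\Omega$.
\end{enumerate}
Assume further that $\Omega$ is thick, the parameters are antipodally quasi-uniform, and $U\Subset Q$ is open.
\begin{enumerate}
\item[(ii)] If $\Omega$ contains a connected open set $\Omega_0$ with convex hull $Q$, then every Lipschitz function $p$ with compact support in $U$ satisfies
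\[
\Bigl|\int p\,\dv u\Bigr|\lesssim\bigl(E_n(u)+h^r\|u\|_{H^r}\bigr)\|\omega_h^{-1}\nabla p\|_{L^2}.
\]
\item[(iii)] If $Q\setminus\Omega\subset U$, then
\[
E_n(u)+h^r\|u\|_{H^r}\simeq R_h(u)+h^r\|u\|_{H^r}.
\]
The constants depend on $\Omega$ only through $Q$, $U$ and $c_0$.
\end{enumerate}
\end{theorem}

\begin{proof}
(i) Let $z$ be the minimizer in \eqref{eq:R}. By Lemma~\ref{lem:smooth}, the field $v_h=S(u-z)$ is divergence-free in $Q$ and
\begin{equation}\label{eq:vh}
\|u-v_h\|_{L^2(\Omega)}+h^{r_k}\|v_h\|_{H^{r_k}(Q)}\lesssim R_h(u)+h^r\|u\|_{H^r}.
\end{equation}
Apply Theorem~\ref{thm:HLT} to $v_h$.

(ii) Let $v\in V_n^k$ be a best approximation. Put $z=u-v$ and $A=E_n(u)+h^r\|u\|_{H^r}$. We claim that
\begin{equation}\label{eq:propagate}
\|\omega_hz\|_{L^2(U)}\lesssim A.
\end{equation}
This proves (ii), because $\int p\,\dv u=-\int\nabla p\cdot z$.

Choose a convex open set $U'$ that meets $\Omega_0$, with $U\Subset U'\Subset Q$. The neurons whose hyperplanes miss $\overline{U'}$ are polynomials on $U'$. To the other neurons apply Lemmas~\ref{lem:coef} and~\ref{lem:split}, componentwise. Split $u$ at frequency $1/h$ as well. This gives
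\[
z=z_1+z_2-P\ \text{ on }U',\qquad h^{r_k}\|z_1\|_{H^{r_k}}+\|z_2\|_{L^2}\lesssim A,\qquad\deg P\le k-1.
\]
At almost every $x\in U$ with $B(x,2\delta_h(x))\subset U'$, Lemma~\ref{lem:hardy} for $z_1$ yields
\[
\omega_h(x)|z(x)|\lesssim\M(z\mathbf 1_\Omega)(x)+\M z_2(x)+h^{r_k}G(x).
\]
The right side has $L^2$ norm $\lesssim A$. At the remaining points of $U$ we have $\delta_h\gtrsim1$, so $\omega_h\lesssim h^{r_k}$. Moreover,
\[
\|P\|_{L^2(U')}\lesssim\|P\|_{L^2(U'\cap\Omega_0)}\lesssim h^{-r_k}A,
\]
and hence $\|z\|_{L^2(U')}\lesssim h^{-r_k}A$. This proves \eqref{eq:propagate}.

(iii) We may take $U$ convex. Use \eqref{eq:propagate} with $\Omega_0=Q\setminus\overline U$. Since $\dv z=\dv u$,
\[
R_h(u)\le\|z\|_{L^2(\Omega)}+\|\omega_hz\|_{L^2(U)}\lesssim A.
\]
The reverse inequality is (i).
\end{proof}

The formula shows that the two main conclusions of \cite{HLT} hold or fail together, target by target.

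\begin{corollary}[Representation and rate]
In the setting of Theorem~\ref{thm:formula}(iii), let $u\in H^{r_k}(\R^d;\R^d)$. The following are equivalent: (a) $u|_\Omega$ has a representation \eqref{eq:rep}; (b) $E_n(u)=O(h^{r_k})$; (c) $R_h(u)=O(h^{r_k})$.
\end{corollary}

\begin{proof}
Theorem~\ref{thm:HLT} gives (a)$\Rightarrow$(b), and the error formula gives (b)$\Rightarrow$(c). Under (c), the fields $v_h$ in \eqref{eq:vh} are bounded in $H^{r_k}(Q)$. A weak limit point is divergence-free in $Q$ and equals $u$ on $\Omega$, so Theorem~\ref{thm:HLT} gives (a).
\end{proof}

\section{Sharp Error Rates near Thin Solids}\label{sec:rates}

In this section the parameters of $V_n^k$ are antipodally quasi-uniform, although the upper bounds need only quasi-uniformity. We write $x=(x',x_d)$. The worst-case error is
\[
\E_n^r(\Omega)=\sup\{E_n(u):\ \|u\|_{H^r(\R^d)}\le1,\ \dv u=0\text{ in }\Omega\}.
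\]
Targets are thus restrictions of $H^r(\R^d)$ fields, and unconstrained networks approximate them with error $O(h^r)$.

For smooth $g$ supported in $\overline Q$, let $u_g$ be the gradient of the Newtonian potential of $g$, multiplied by a fixed cutoff equal to one near $\overline Q$. Then $\dv u_g=g$ in $Q$ and $\|u_g\|_{H^r}\lesssim\|g\|_{H^{r-1}}$.

Let $\Omega$ and $p$ be as in Theorem~\ref{thm:formula}(ii). Suppose that $g\ge0$ is supported in $K\cap\{p=1\}$, that $|\nabla^jg|\lesssim_j\rho^{-j}$ for some $\rho\le1$ and all $j$, and that $\int g\simeq|\supp g|\simeq V$. Then $\|g\|_{H^{r-1}}\lesssim\rho^{1-r}V^{1/2}$, and testing $u_g$ against $p$ gives
\begin{equation}\label{eq:test}
\E_n^r(\Omega)+h^r\gtrsim\frac{\rho^{r-1}V^{1/2}}{\|\omega_h^{-1}\nabla p\|_{L^2}}.
\end{equation}

\subsection{Two poles joined by a wire}

The first example has a Lipschitz boundary and a fixed smooth target. Let $Q=(-1,1)^d$, let $B_\pm$ be the closed balls of radius $1/4$ about $\pm e_d/2$, and put
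\[
\Omega_\rho=Q\setminus\bigl(B_+\cup B_-\cup\{|x'|\le\rho,\ |x_d|\le1/2\}\bigr),\qquad0<\rho\le1/8.
\]
Let $g_\pm$ be smooth functions of integral one, supported in the concentric balls $\frac12B_\pm$, and let $u=u_{g_+-g_-}$. This field is divergence-free in $\Omega_\rho$ and has no net flux through the solid, so there is no topological obstruction to approximating it.

\begin{theorem}[Delayed convergence]\label{thm:wire}
On $\Omega_\rho$, uniformly for all sufficiently small $h$ and $\rho$,
\[
E_n(u)\simeq\min\bigl\{1,\ h^{r_k}\rho^{-r_k-(d-1)/2}\bigr\}.
\]
\end{theorem}

\begin{proof}
The domains are uniformly thick, and the right side divided by $h^{r_k}$ tends to infinity as $h,\rho\to0$. By Theorem~\ref{thm:formula}(iii) it suffices to estimate $R_h(u)$.

A fixed $p\in C_c^\infty(Q)$ equal to $\pm1$ on $B_\pm$ satisfies $\|\omega_h^{-1}\nabla p\|_{L^2}^2\lesssim1+\rho^{d-1}(\rho/h)^{2r_k}$. This gives the lower bound.

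For the upper bound, first $R_h(u)\le\|u\|_{L^2}$. Next, for any $p$, consider its means over the two discs $\{|x'|\le\rho/2,\ x_d=\pm1/2\}$. Compare them with each other by integrating along the wire, and with $\int pg_\pm$ by the trace and Poincar\'e inequalities on $\frac12B_\pm$. This gives
\[
\Bigl|\int p(g_+-g_-)\Bigr|\lesssim\rho^{-(d-1)/2}\|\nabla p\|_{L^2(\{\delta\ge\rho/2\})}
\lesssim\rho^{-(d-1)/2}(h/\rho)^{r_k}\|\omega_h^{-1}\nabla p\|_{L^2}.\qedhere
\]
\end{proof}

\subsection{H\"older domains}

A $C^{0,\alpha}$ domain lies locally on one side of the graph of an $\alpha$-H\"older function.

\begin{theorem}[Sharp rate for H\"older domains]\label{thm:holder}
Let $0<\alpha\le1$, and let $\Omega$ be a bounded, thick $C^{0,\alpha}$ domain with $\R^d\setminus\overline\Omega$ connected. Then
\[
\E_n^r(\Omega)\lesssim n^{-(r-1+\alpha)/d}.
\]
For each $\alpha<1$ there is such a domain, homeomorphic to a ball, on which $\E_n^r(\Omega)\simeq n^{-(r-1+\alpha)/d}$ as $n\to\infty$, for all $k\ge1$ and $1\le r\le r_k$.
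\end{theorem}

\begin{proof}
\emph{Upper bound.} Let $Q$ be a ball containing $\overline\Omega$, and put $D=\R^d\setminus\overline\Omega$. We use the following inequality of Boas--Straube type \cite{BS,ADL}:
\begin{equation}\label{eq:BS}
\|\delta^{r-1}p\|_{L^2(D)}\lesssim\|\delta^{r-1+\alpha}\nabla p\|_{L^2(D)}\qquad(p\in C_c^\infty(Q)).
\end{equation}
To prove it, work in a small boundary cylinder where $D=\{x_d>\phi(x')\}$. There $\delta$ is the distance to the subgraph, so it is nondecreasing in $s=x_d-\phi(x')$, and $s\lesssim\delta^\alpha$. On each vertical line apply \eqref{eq:1d}, with $W=\delta^{2r-2}$, to $p$ times a cutoff in $x_d$ that equals one near the graph. Summing over finitely many cylinders gives \eqref{eq:BS} with an extra term $\|p\|_{L^2(D')}$ on the right, where $D'\Subset D$. Since $D$ is connected, we may take $D'$ to be a connected Lipschitz domain containing a ball outside $Q$. As $p$ vanishes on that ball, the Poincar\'e inequality removes the extra term.

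The boundary of $\Omega$ has measure zero. So \eqref{eq:source}, \eqref{eq:BS} and \eqref{eq:weight} give $R_h(u)\lesssim h^{r-1+\alpha}\|u\|_{H^r}$, and Theorem~\ref{thm:formula}(i) applies.

\emph{Lower bound.} We place arrays of thin cones on a pedestal in $Q=(-1,1)^d$. For small dyadic $\rho$, choose disjoint cubes $P_\rho\subset\{|x'|<1/4\}$ of side $\rho^\alpha$. This is possible because $\sum\rho^\alpha<\infty$. Choose a set $Z_\rho$ of $\simeq\rho^{(\alpha-1)(d-1)}$ points such that the balls of radius $2\rho$ about them are disjoint and lie in the concentric cube $\frac12P_\rho$. Put
\[
\phi(x')=\max\{-1,\min\{0,2-4|x'|\}\}+\sum_\rho\sum_{y\in Z_\rho}\rho^\alpha\Bigl(1-\frac{|x'-y|}\rho\Bigr)_+,
\]
and let $\Omega=\{x\in Q:x_d>\phi(x')\}$.

The bumps have disjoint supports and $\alpha$-H\"older seminorms at most one. Hence $\Omega$ is a $C^{0,\alpha}$ domain. It is homeomorphic to a ball, its exterior is connected, and its convex hull is $Q$. At each positive height, the solid is a union of $(d-1)$-dimensional balls with disjoint doubles. A fixed fraction of each small horizontal ball centered in $\Omega$ at such a height therefore lies in $\Omega$. Since $\Omega$ lies above a graph and is Lipschitz away from the cones, it is thick.

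Given small $h$, take a dyadic $\rho\simeq h$ and put $t=\rho^\alpha$. On $P_\rho\times(0,t)$ we have $\delta\le\rho$, so $\omega_h\simeq1$. Choose $p$ supported there and equal to one on $\frac12P_\rho\times[t/4,t/2]$, with $|\nabla p|\lesssim1/t$. Then $\|\omega_h^{-1}\nabla p\|_{L^2}\lesssim t^{d/2-1}$. Let $g$ be a sum of scaled bumps on the cylinders
\[
\{|x'-y|\le\rho/4,\ t/4\le x_d\le t/2\}\subset K,\qquad y\in Z_\rho.
\]
Their total volume is $V\simeq t^d$. By \eqref{eq:test}, $\E_n^r(\Omega)+h^r\gtrsim\rho^{r-1}t\simeq h^{r-1+\alpha}$. The term $h^r$ is absorbed because $\alpha<1$.
\end{proof}

The case $\alpha=1$ recovers the rate of \cite{HLT} on Lipschitz domains with connected exterior, as anticipated in their Remark 4.4.

\subsection{A single cusp}

Let $d\ge3$, $0<\alpha<1$, $Q=(-1,1)^d$, $a(s)=\frac12s^{1/\alpha}$, and
\[
\Omega=Q\setminus K,\qquad K=\{x\in Q:\ x_d\ge0,\ |x'|\le a(x_d)\}.
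\]
This domain is thick, and it is Lipschitz except at the origin. It is starlike with respect to each point of the axis below the origin. In contrast with Theorem~\ref{thm:holder}, the exponent now depends on the activation.

\begin{theorem}[Exact order at a cusp]\label{thm:cusp}
Let $\vartheta=r_k/(r_k+1-\alpha)$. On this domain, as $n\to\infty$,
\[
\E_n^r(\Omega)\simeq
\begin{cases}
n^{-\vartheta r/3}\,(\log n)^{\frac12(1-\vartheta r/r_k)},&d=3,\\
n^{-\vartheta r/d},&d\ge4.
\end{cases}
\]
\end{theorem}

\begin{proof}
Let $\lambda(s)=\sqrt{\log(1/s)}$ if $d=3$, and $\lambda(s)=1$ if $d\ge4$. Define $\rho=h^\vartheta\lambda(h)^{-\vartheta/r_k}$, and define $t\simeq\rho^\alpha$ by $a(t)=\rho$. Then $\rho/h\to\infty$ and
\begin{equation}\label{eq:balance}
\frac t\rho\Bigl(\frac h\rho\Bigr)^{r_k}\simeq\lambda(h)\simeq\lambda(\rho).
\end{equation}
The assertion is that $\E_n^r(\Omega)\simeq\rho^r\lambda(\rho)$.

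\emph{Upper bound.} Let $p\in C_c^\infty(Q)$ with $\|\omega_h^{-1}\nabla p\|_{L^2}=1$. By \eqref{eq:source} and Theorem~\ref{thm:formula}(i), it suffices to show that $\|\delta^{r-1}p\|_{L^2(K)}\lesssim\rho^r\lambda(\rho)$.

Let $\bar p(s)$ be the mean of $p(\cdot,s)$ over $\{|x'|\le a(s)/2\}$. On $K$ we have $\delta\simeq a(x_d)-|x'|$, since $a$ is Lipschitz. In each cross-section, use \eqref{eq:1d} along radii near the rim and the Poincar\'e inequality in the interior. With \eqref{eq:weight} this gives
\[
\int_K\delta^{2r-2}|p-\bar p(x_d)|^2\lesssim\int_K\delta^{2r}|\nabla p|^2\le h^{2r}.
\]
It remains to bound $\int_0^1a^{2r+d-3}\bar p^2\,ds$.

For $s\le t$ we use
\[
a(s)^{d-3}\bar p(s)^2\lesssim\lambda(a(s))^2\int|\nabla_{x'}p(x',s)|^2\,dx'.
\]
For $d\ge4$ this follows from the Sobolev inequality in $\R^{d-1}$. For $d=3$ it is the usual logarithmic bound for disc means in $H_0^1((-1,1)^2)$. Since $\omega_h\le1$, the integral over $(0,t)$ is $\lesssim\rho^{2r}\lambda(\rho)^2$.

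For $s\ge t$, note that $|\bar p'(s)|$ is at most a constant times the mean of $|\nabla p|$ over $\{|x'|\le a(s)/2\}$, where $\delta\simeq a(s)$. Hence $\int_0^1a^{2r_k+d-1}|\bar p'|^2\lesssim h^{2r_k}$. We have $\bar p(1)=0$, and $s^2a(s)^{2r-2-2r_k}$ is decreasing. Inequality \eqref{eq:1d} with $W=a^{2r+d-3}\mathbf 1_{\{s\ge t\}}$ therefore gives
\[
\int_t^1a^{2r+d-3}\bar p^2\le4\int_t^1s^2a^{2r+d-3}|\bar p'|^2
\lesssim t^2\rho^{2r-2}(h/\rho)^{2r_k}\simeq\rho^{2r}\lambda(\rho)^2.
\]

\emph{Lower bound.} Put $\rho'=a(4t)\simeq\rho$, and let $\eta\in C_c^\infty(1/2,4)$ equal one on $[1,2]$. Take $p(x)=\eta(x_d/t)\zeta(|x'|)$, where
\[
\zeta(s)=\min\Bigl\{1,\frac{\log_+(t/s)}{\log(t/\rho')}\Bigr\}\quad(d=3),\qquad
\zeta(s)=\min\{1,(2-s/\rho')_+\}\quad(d\ge4).
\]
Direct integration gives $\int|\nabla p|^2\lesssim t\rho^{d-3}\lambda(\rho)^{-2}$. On $K\cap\supp p$ we have $\zeta=1$ and $\delta\lesssim\rho$. So, by \eqref{eq:balance},
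\[
\int_K\omega_h^{-2}|\nabla p|^2\lesssim(\rho/h)^{2r_k}\rho^{d-1}t^{-1}\simeq t\rho^{d-3}\lambda(\rho)^{-2}.
\]
Let $g$ be a scaled bump on $\{|x'|\le\rho/2,\ t\le x_d\le2t\}$, so that $V\simeq\rho^{d-1}t$. Then \eqref{eq:test} gives $\E_n^r(\Omega)+h^r\gtrsim\rho^r\lambda(\rho)$, and $h^r$ is absorbed.
\end{proof}

\subsection{Arbitrarily slow convergence with free parameters}

The last example adapts the classical rooms-and-passages construction, with the rooms placed in the solid. It uses only the standard fact that a product of difference operators annihilates a sum of ridge functions; see \cite{Pinkus}.

\begin{theorem}[No rate for globally divergence-free shallow networks]\label{thm:slow}
Let $d\ge3$. There is $u\in C_c^\infty(\R^d;\R^d)$ with the following property. For every positive sequence $\varepsilon_n\to0$ there is a bounded domain $\Omega$, homeomorphic to a ball, such that $\dv u=0$ in $\Omega$ and, for all large $n$,
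\[
\|u-v\|_{L^2(\Omega)}\ge\varepsilon_n
\]
whenever
\[
v(x)=\sum_{l=1}^nf_l(w_l\cdot x),\qquad |w_l|=1,\qquad f_l\in L^2_{\rm loc}(\R;\R^d),\qquad\dv v=0\text{ in }\R^d.
\]
Nevertheless $E_n(u)\to0$.
\end{theorem}

\begin{proof}
Let $Q=(-1,1)^{d-1}\times(0,1)$. For $i\ge1$, put $s_i=4^{-i-1}$ and $y_i=8s_ie_1\in\R^{d-1}$. Define rooms and necks by
\[
C_i=\{|x'-y_i|\le s_i,\ s_i\le x_d\le2s_i\},\qquad
T_i=\{|x'-y_i|\le\rho_i,\ 0<x_d<s_i\},
\]
with radii $\rho_i<s_i$ to be chosen. Let $\Omega=Q\setminus\bigcup_i(C_i\cup T_i)$. Each $C_i\cup T_i$ is a solid of revolution with polygonal profile, attached to the floor. It can be flattened into the floor by a homeomorphism of its complement that is the identity outside $\{|x'-y_i|<3s_i,\ x_d<3s_i\}$. These sets are disjoint and shrink to a boundary point. Hence $\Omega$ is homeomorphic to $Q$.

Choose nonzero $g_i\ge0$ in $C_c^\infty(\operatorname{int}C_i)$ with $\|g_i\|_{C^i}\le2^{-i}$. Put $g=\sum g_i$, $u=u_g$ and $q_i=\int g_i$. Choose a smooth $p_i$ equal to one on $C_i$ and supported in $\{|x'-y_i|<2s_i,\ s_i/2<x_d<3s_i\}$. Set
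\[
\eta_i=\min\Bigl\{1,\frac{q_i}{2\|\nabla p_i\|_{L^2}}\Bigr\}.
\]
None of these objects depends on the necks. Take increasing integers $n_i$ such that $\varepsilon_n\le\eta_{i+1}$ for $n>n_i$. Finally, take $\rho_i$ so small that
\begin{equation}\label{eq:neck}
4^{n_i+1}\rho_i<s_i,\qquad 2^{n_i+1}(\|u\|_{L^2}+1)\|\nabla p_i\|_{L^2(T_i)}<q_i/2.
\end{equation}

Let $v$ be as in the statement, with $n\le n_i$. Since $d\ge3$, there are vectors $\tau_l$ of length $4^l\rho_i$ orthogonal to both $w_l$ and $e_d$. The product of the differences with steps $\tau_1,\dots,\tau_n$ annihilates $v$. Thus, almost everywhere,
\[
v(x)=\sum_{\emptyset\ne J\subset\{1,\dots,n\}}(-1)^{|J|+1}v\Bigl(x+\sum_{l\in J}\tau_l\Bigr).
\]
Each shift is horizontal, with length greater than $2\rho_i$ and at most $\frac43\,4^n\rho_i$. It therefore moves $T_i$ into $\Omega$, and so $\|v\|_{L^2(T_i)}\le2^n\|v\|_{L^2(\Omega)}$. If $\|u-v\|_{L^2(\Omega)}<\eta_i$, then \eqref{eq:neck} gives the contradiction
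\[
q_i=\int p_i\,\dv u=-\int_{\Omega\cup T_i}\nabla p_i\cdot(u-v)<\frac{q_i}2+\frac{q_i}2.
\]
For $n_i<n\le n_{i+1}$ the error is therefore at least $\eta_{i+1}\ge\varepsilon_n$.

To prove convergence, join $\supp g_i$ to the floor by a Lipschitz subdomain of $C_i\cup T_i$ at positive distance from $\Omega$, whose boundary contains a disc of the floor. Test functions vanish on that disc. The Poincar\'e inequality and \eqref{eq:R} then give $R_h(u_{g_i})=O(h^{r_k})$ for each fixed $i$. Hence
\[
\limsup_{h\to0}R_h(u)\lesssim\Bigl\|\sum_{i>j}g_i\Bigr\|_{L^2}\qquad\text{for every }j.
\]
So $R_h(u)\to0$, and Theorem~\ref{thm:formula}(i) gives $E_n(u)\to0$.
\end{proof}

\subsection{Scalar extension and failure of the integral representation}

For $d\ge3$ the last three examples present no difficulty for scalar Sobolev functions. In particular, for integer $r$ the results above are unchanged if the intrinsic norm of $W^{r,2}(\Omega)$ is used to define $\E_n^r(\Omega)$.

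\begin{proposition}
Let $d\ge3$. The domains constructed in Theorems~\ref{thm:holder}, \ref{thm:cusp} and~\ref{thm:slow} admit bounded extension operators $W^{m,2}(\Omega)\to H^m(\R^d)$ for every integer $m\ge1$. On each of them, with $\varepsilon_n=1/\log(n+1)$ in the last case, some field in $H^{r_k}(\R^d;\R^d)$ is divergence-free in $\Omega$ but has no representation \eqref{eq:rep} there.
\end{proposition}

\begin{proof}
We extend cell by cell, as for perforated domains \cite{CSJP}. After a translation, each cone, cusp or neck has the form $\{|x'|\le a(x_d),\ x_d\in J\}$. Here $0<a\le|J|$ on the open interval $J$, and the Lipschitz constants of the profiles $a$ are uniformly bounded. The sleeves $\{a(x_d)<|x'|<2a(x_d)\}$ are disjoint and lie in $\Omega$.

Cover $J$ with bounded overlap by subintervals $J_i$ on which $a\simeq|J_i|$. Take a subordinate partition of unity with $|\chi_i^{(j)}|\lesssim|J_i|^{-j}$. After scaling by $1/|J_i|$, the part of the sleeve over $J_i$ is a uniformly Lipschitz domain, which is connected because $d\ge3$. Let $X_i$ be its scaled Stein extension operator \cite[Chapter VI]{Stein}, and let $\Pi_i$ be the $L^2$ projection on it onto polynomials of degree less than $m$. The formula
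\[
\sum_i\chi_i(x_d)\bigl(\Pi_if+X_i(f-\Pi_if)\bigr)
\]
extends $f$ from the sleeve into the solid and locally reproduces these polynomials. By the Bramble--Hilbert lemma, its derivatives of each order $j\le m$ over $J_i$ are bounded in $L^2$ by those of $f$ of order $j$ on the neighboring cells, uniformly in the scale. Sum over all cells and sleeves. The tips are isolated points and are removable.

The rooms $C_i$ are then filled in the same way, each from a scaled copy of one connected Lipschitz shell. In every case the function is now defined on a Lipschitz domain, from which it extends to $\R^d$.

Suppose that every field in question had a representation. Restriction would then map the divergence-free fields of $H^{r_k}(Q)$ onto the space of these fields on $\Omega$, taken with its quotient norm. The open mapping theorem and Theorem~\ref{thm:HLT} would give $\E_n^{r_k}(\Omega)\lesssim h^{r_k}$. This contradicts each of the three theorems.
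\end{proof}

\section{Conclusion}\label{sec:conclusion}

For the spaces of \cite{HLT}, exact incompressibility requires the network to transport flux through the complement of the domain. Under the hypotheses of Theorem~\ref{thm:formula}, a scalar conduction problem measures the resulting error. The Lipschitz hypothesis cannot be replaced by H\"older regularity without losing a power of $n$. For $d\ge3$, it cannot be replaced by starlikeness with respect to a point, or by trivial topology together with the scalar extension property.

Our results concern the $L^2$ norm, and the difficult targets have nonzero normal flux at the solid. We make no claim about the smaller class of no-slip flows. Apart from Theorem~\ref{thm:slow}, the lower bounds use antipodal quasi-uniformity. We leave open how much of the loss at a cusp can be recovered by adapting the inner parameters to the solid.

\end{document}
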